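# Exact Gradient-free Langevin Dynamics: Classification, a Curse of Dimension and a Two-Particle Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interacting diffusions that access a target density only through its values at the particles. Their coefficients are twice continuously differentiable and their noises are independent. We call such a dynamic exact if it preserves the product of the target measures. We first classify the dynamics that are exact for all smooth targets: a particle can use its own density value only to change its clock, as in the Gradient-free Riemannian Langevin Sampler of Baptista and Zahm. We deduce a curse of dimension, for reversible and non-reversible dynamics alike. Normalize the worst-case mean speed to one. Then every exact dynamic with polynomially many particles, started at equilibrium, stays essentially motionless for a time $\exp(d/\mathrm{polylog}\,d)$ on some well-conditioned log-concave target in $\mathbb R^d$. The obstruction disappears if the density may be evaluated at one point that is not a sample. We construct a gradient-free pair of particles whose first marginal is exactly the target. For every smooth potential with bounded Hessian, its Poincaré constant is at most nine times that of the gradient-based Langevin dynamic. Given normalized density values, a variant has polynomial speed and Poincaré constant on equal-weight mixtures of unit Gaussians. All results are in continuous time.

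## 1 Introduction

Many samplers for a density $\mu\propto e^{-V}$ on $\mathbb R^d$ are designed in two stages: one finds a diffusion that preserves $\mu$, and then discretizes it. A standard choice is the Riemannian Langevin dynamic
$$
\mathrm dX_t=\big(\mathrm{div}\,W(X_t)-W(X_t)\nabla V(X_t)\big)\mathrm dt+\sqrt{2W(X_t)}\,\mathrm dB_t. \tag{1}
$$
Its relaxation time is the Poincaré constant $C(\mu,W)$, the smallest $C$ such that $\mathrm{Var}_\mu(f)\le C\,\mathbb E_\mu[\nabla f^\top W\nabla f]$ for all smooth $f$ [2]. When $V$ is computed by a black-box simulator, $\nabla V$ is unavailable and the first stage becomes a problem of its own.

A common response is to let an ensemble of particles supply the missing information. The derivative-free ensemble Kalman samplers [13, 14] and consensus-based sampling [5] do this, but they are biased for general non-Gaussian targets. Baptista and Zahm [3], following work on the torus [11], obtained exactness by another route. For $\nu=\mathcal N(m,\Sigma)$, the metric $W=(\nu/\mu)\Sigma$ turns (1) into
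$$
\mathrm dX_t=-\frac{\nu(X_t)}{\mu(X_t)}(X_t-m)\,\mathrm dt+\sqrt{2\frac{\nu(X_t)}{\mu(X_t)}\Sigma}\,\mathrm dB_t, \tag{2}
$$
which is a time-changed Ornstein–Uhlenbeck process. Their sampler GRiLS discretizes (2) and estimates $m$ and $\Sigma$ from an ensemble. They leave open its robustness in high dimension. One could hope that a better metric, a larger ensemble or a non-reversible drift would combine the exactness of (2) with the efficiency of (1).

In this work, we address this question for the whole class of dynamics
$$
\mathrm dX^i_t=b_i\big(\mathbf X_t,V(\mathbf X_t)\big)\mathrm dt+\sqrt{2W_i\big(\mathbf X_t,V(\mathbf X_t)\big)}\,\mathrm dB^i_t,\qquad 1\le i\le N, \tag{3}
$$
with $C^2$ coefficients and independent Brownian motions. Here $\mathbf X=(X^1,\dots,X^N)$ and $V(\mathbf X)=(V(X^1),\dots,V(X^N))$. We prove three results.

First, **the time change in (2) is forced** (Theorem 1). If (3) preserves $\mu^{\otimes N}$ for all smooth targets, then $b_i$ and $W_i$ depend on $V(X^i)$ only through the factor $e^{V(X^i)}$. The same holds at the steady states of mean-field dynamics that interact through finitely many averages (Proposition 1).

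Second, **every exact ensemble freezes on some nearly Gaussian target** (Theorem 2). We normalize the mean speed at equilibrium, uniformly over these targets. An ensemble of polynomial size, started at equilibrium, then barely moves for a time $\exp(d/\mathrm{polylog}\,d)$. Ensembles of size up to $\exp(c(d/\ln d)^{1/3})$ still freeze for at least that long. Both bounds survive tuning with a comparable number of bits of arbitrary information about the target.

Third, **one evaluation point that is not a sample removes the curse** (Theorem 3). Consider the tethered pair
$$
\begin{aligned}
\mathrm dX_t&=-\frac{\mu(Y_t)}{\mu(X_t)}\frac{X_t-Y_t}{\eta}\,\mathrm dt+\sqrt{2\frac{\mu(Y_t)}{\mu(X_t)}}\,\mathrm dB_t,\\
\mathrm dY_t&=-\frac{Y_t-X_t}{\eta}\,\mathrm dt+\sqrt2\,\mathrm dB'_t.
\end{aligned}\tag{4}
$$
At equilibrium $X_t$ has law exactly $\mu$. If $V$ is smooth, $\|\mathrm{Hess}\,V\|\le L$ and $\eta=1/(2Ld)$, the Poincaré constant of (4) is at most $9\,C(\mu,I_d)$. Given normalized density values, a time-changed version has polynomial cost and Poincaré constant on the Gaussian mixtures studied in [3] (Corollary 1).

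The closest structural result is the description of all diffusions that preserve one given target [18]. It does not say which of them can be run without gradients. The fact that time changes preserve the target is known [3, 4, 11], and Theorem 1 provides the converse. Theorem 2 is related to the sample size barrier for importance sampling [6], and is similar in spirit to a polynomial lower bound for piecewise deterministic samplers [7]. The multiscale sampler of [19], analyzed in [10], also uses nearby auxiliary particles. It estimates the gradient with them and becomes exact only in a limit, whereas (4) is exact for every $\eta>0$.

Section 2 classifies the exact dynamics, Section 3 proves the lower bound, and Section 4 analyzes the tethered pair. Section 5 discusses the scope of the results.

## 2 Gradient-Free Ensemble Dynamics

### 2.1 Setting

A *potential* is a smooth function $V$ with $Z_V=\int e^{-V}<\infty$, and its target is $\mu=e^{-V}/Z_V$. We write $\gamma$ for the standard Gaussian density and $\|\cdot\|$ for the Euclidean and operator norms. For $0<\varepsilon\le1/2$, let
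$$
\|H\|_*=\sup_{x}\max\Big\{\frac{|H(x)|}{d},\frac{\|\nabla H(x)\|}{\sqrt d},\|\mathrm{Hess}\,H(x)\|\Big\},\qquad
\mathcal V_\varepsilon=\{V:\|V+\ln\gamma\|_*<\varepsilon\}.
$$
The Hessian of any $V\in\mathcal V_\varepsilon$ lies between $(1-\varepsilon)I_d$ and $(1+\varepsilon)I_d$. In particular $C(\mu,I_d)\le2$ by the Bakry–Émery criterion [2].

Let $\Omega\subset(\mathbb R^d)^N$ be an open set of configurations of distinct points, whose complement has Lebesgue measure zero. An *ensemble dynamic* is an equation (3) in which $b_i(\mathbf x,v)\in\mathbb R^d$ and the symmetric matrices $W_i(\mathbf x,v)\succeq0$ are $C^2$ on $\Omega\times\mathbb R^N$. These functions do not depend on the target, and we set them to zero outside $\Omega$. Define
$$
A_i(\mathbf x,v)=e^{-(v_1+\dots+v_N)}W_i(\mathbf x,v),\qquad J_i(\mathbf x,v)=e^{-(v_1+\dots+v_N)}b_i(\mathbf x,v).
$$
The dynamic is *exact* on a class of potentials if, for each $V$ in the class, $\mu^{\otimes N}$ solves the stationary Fokker–Planck equation
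$$
\sum_{i=1}^N\Big(\mathrm{div}_{x_i}\mathrm{div}_{x_i}\big[A_i(\mathbf x,V(\mathbf x))\big]-\mathrm{div}_{x_i}\big[J_i(\mathbf x,V(\mathbf x))\big]\Big)=0\quad\text{on }\Omega. \tag{5}
$$
By Itô's formula, (5) holds whenever (3) has a solution with law $\mu^{\otimes N}$ at all times. One example is obtained by letting each particle follow (2), with $e^{-V}$ in place of $\mu$ and with $m$ and $\Sigma$ computed from the other particles.

### 2.2 Classification

**Theorem 1.**

(a) *An ensemble dynamic is exact for all potentials if and only if, for each $i$, the functions $A_i$ and $J_i$ do not depend on $v_i$, and*
$$
\sum_{i=1}^N\big(\mathrm{div}_{x_i}\mathrm{div}_{x_i}A_i(\mathbf x,v)-\mathrm{div}_{x_i}J_i(\mathbf x,v)\big)=0\quad\text{for every fixed }v. \tag{6}
$$

(b) *Suppose only that the dynamic is exact on $\mathcal V_\varepsilon$. Let $\mathbf x\in\Omega$, and let $V,\widetilde V\in\mathcal V_\varepsilon$ agree at $x_j$ for all $j\ne i$. Then*
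$$
A_i(\mathbf x,V(\mathbf x))=A_i(\mathbf x,\widetilde V(\mathbf x))\quad\text{and}\quad J_i(\mathbf x,V(\mathbf x))=J_i(\mathbf x,\widetilde V(\mathbf x)).
$$

*Proof.* Let $\mathcal V$ be either of the two classes. It is convex, and $V+t\psi\in\mathcal V$ whenever $V\in\mathcal V$, $\psi\in C_c^\infty$ and $t$ is small. The set
$$
\mathcal O=\{(\mathbf x,V(\mathbf x)):\mathbf x\in\Omega,\ V\in\mathcal V\}
$$
is therefore open. In case (a) it equals $\Omega\times\mathbb R^N$.

Assume exactness on $\mathcal V$, and fix $V$, $\mathbf x$ and $i$. Take $\psi\in C_c^\infty$ vanishing near every $x_j$ with $j\ne i$, such that $\psi(x_i)=0$, $\nabla\psi(x_i)=0$ and $\mathrm{Hess}\,\psi(x_i)=S$. By the chain rule, replacing $V$ with $V+t\psi$ changes the left side of (5) at $\mathbf x$ by $t\,\mathrm{tr}(S\,\partial_{v_i}A_i)$. The symmetric matrix $S$ is arbitrary, so $\partial_{v_i}A_i=0$ on $\mathcal O$.

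Since $\mathcal O$ is open, the derivatives of $\partial_{v_i}A_i$ vanish there too. The second-order terms of (5) thus contain no derivative of $V$. Now take $\psi$ vanishing near the other particles, with $\psi(x_i)=0$ and $\nabla\psi(x_i)=w$. The left side of (5) changes by $-t\,w^\top\partial_{v_i}J_i$, so $\partial_{v_i}J_i=0$ on $\mathcal O$.

Once these two derivatives vanish, (5) is the same as (6) evaluated at $v=V(\mathbf x)$. This proves both directions of (a). For (b), follow the segment from $V$ to $\widetilde V$, along which $(\mathbf x,v)$ stays in $\mathcal O$ and only $v_i$ varies. ∎

For $N=1$, the exact dynamics are precisely
$$
\mathrm dX_t=e^{V(X_t)}J(X_t)\,\mathrm dt+\sqrt{2e^{V(X_t)}A(X_t)}\,\mathrm dB_t,\qquad \mathrm{div}\,\mathrm{div}\,A=\mathrm{div}\,J.
$$
The target then affects only the rate at which the path is traversed.

### 2.3 Mean-Field Dynamics

Ensemble methods are often required to be exact only as $N\to\infty$. Consider
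$$
\mathrm dX_t=b(X_t,V(X_t),\theta_t)\,\mathrm dt+\sqrt{2W(X_t,V(X_t),\theta_t)}\,\mathrm dB_t,\qquad \theta_t=\mathbb E[\phi(X_t,V(X_t))], \tag{7}
$$
where $\phi$ is continuous with values in $\mathbb R^q$, and $b,W$ are $C^2$ on $\mathbb R^d\times\mathbb R\times\Theta$ for an open set $\Theta$. Write $\theta(V)=\mathbb E_\mu[\phi(X,V(X))]$.

**Proposition 1.** *Let $\theta(V)$ exist and belong to $\Theta$. Suppose that, for each $\psi\in C_c^\infty$ with $\theta(V+\psi)\in\Theta$, the target of $V+\psi$ solves the stationary Fokker–Planck equation of (7) run with that potential. Then $W(x,v,\theta(V))=e^vA(x)$ and $b(x,v,\theta(V))=e^vJ(x)$ for some fields $A$ and $J$.*

*Proof.* Fix $x$, and prescribe an arbitrary value, gradient and Hessian at $x$. Choose uniformly bounded $\psi_k\in C_c^\infty$, supported within distance $1/k$ of $x$, such that $V+\psi_k$ has these prescribed data. Then $\theta(V+\psi_k)\to\theta(V)$.

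The Fokker–Planck equation at $x$ involves only the prescribed data and $\theta$, and it is continuous in $\theta$. It therefore holds with $\theta=\theta(V)$. The one-particle dynamic with this frozen parameter is thus exact for all potentials, and Theorem 1(a) applies. ∎

In particular, no choice of drift or of averages makes (7) exact for all potentials if its diffusion matrix is a nonzero ensemble covariance.

## 3 Exact Ensembles in High Dimension

### 3.1 The Lower Bound

Any diffusion can be accelerated by multiplying its coefficients by a constant, so a normalization is needed. We use the mean speed at equilibrium,
$$
\mathrm{Cost}(V)=\sum_{i=1}^N\int\alpha_i^V(\mathbf x)\,\mathrm d\mathbf x,\qquad
\alpha_i^V(\mathbf x)=\big(\mathrm{tr}\,W_i+\|b_i\|\big)(\mathbf x,V(\mathbf x))\;\mu^{\otimes N}(\mathbf x). \tag{8}
$$
The trace is the normalization of [3, 9]. The second term prevents a free acceleration by a non-reversible drift. Because the clock may depend on $Z_V$, we measure the cost on
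$$
\mathcal V_\varepsilon^\circ=\{V\in\mathcal V_\varepsilon:1/2\le Z_V\le2\}.
$$
A dynamic has *unit cost* if $\mathrm{Cost}(V)\le1$ for all $V\in\mathcal V_\varepsilon^\circ$. Any dynamic with finite worst-case cost is brought to unit cost by rescaling time. For the ensemble version of (2), the rescaling factor is $\mathcal O(Nd)$.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $0<\varepsilon\le1/2$, let $n\ge\max\{d,16\}$ be an integer, and assume that*
$$
r:=\frac{c\,\varepsilon^2d}{(\ln n)^2\ln\ln n}\ \ge\ \ln n. \tag{9}
$$
*Consider a family of at most $2^n$ ensemble dynamics. Suppose that each has at most $n$ particles, is exact on $\mathcal V_\varepsilon$ and has unit cost. Then there is a single $V\in\mathcal V_\varepsilon^\circ$ such that, for each of these dynamics, every solution with law $\mu^{\otimes N}$ at all times satisfies*
$$
\mathbb P\Big(\sup_{0\le t\le e^r}\|\mathbf X_t-\mathbf X_0\|\ge e^{-r}\Big)\le e^{-r}. \tag{10}
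$$

For fixed $\varepsilon$ and polynomial $n$, the exponent $r$ is of order $d/((\ln d)^2\ln\ln d)$. Condition (9) holds until $\ln n$ is of order $(d/\ln d)^{1/3}$. Allowing a family means that the dynamic may be chosen after seeing $n$ bits of information about the target. These bits could encode a rounded mean and covariance, or the parameters of a trained reference density.

The reason for the result is as follows. The mass of our target lies where a random perturbation of the potential is unusually low. By Theorem 1, the speed density $\alpha_i^V$ cannot react to the value at $x_i$, and the other particles are too far away to predict that value. Almost all of the cost is therefore spent away from the mass. The next proposition makes this precise.

**Proposition 2.** *Under the assumptions of Theorem 2, there is $V\in\mathcal V_\varepsilon^\circ$ with the following property. For each dynamic of the family, there are a set $\mathcal C$ and an open set $\mathcal R$, containing every configuration within distance $1/d$ of $\mathcal C$, such that*
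$$
\mu^{\otimes N}(\mathcal C)\ge1-e^{-2r}\quad\text{and}\quad\sum_i\int_{\mathcal R}\alpha_i^V\le e^{-16r}. \tag{11}
$$

*Proof of Theorem 2.* Let $\mathbf M_t=\int_0^t\mathbf 1_{\mathcal R}(\mathbf X_s)\,\mathrm d\mathbf X_s$. Since $\mathbf X_s\sim\mu^{\otimes N}$, the bound (11) and Doob's inequality give
$$
\mathbb E\sup_{t\le e^r}\|\mathbf M_t\|\le e^{-15r}+2\sqrt{2e^{-15r}}\le4e^{-7r}.
$$
Hence, outside an event of probability at most $e^{-2r}+4e^{-6r}\le e^{-r}$, we have $\mathbf X_0\in\mathcal C$ and $\sup_{t\le e^r}\|\mathbf M_t\|<e^{-r}$. By (9), $e^{-r}\le1/d$. Thus $\mathbf X_t-\mathbf X_0=\mathbf M_t$ until the displacement first reaches $e^{-r}$, which cannot happen by time $e^r$. ∎

### 3.2 A Random Target

Set $p=2\lceil1000\ln n\rceil$ and $\sigma^2=1024\,r$. By taking $c$ small, we make $\sigma^2p^2\ln p/(\varepsilon^2d)$ smaller than any prescribed universal constant. Condition (9) then also forces $d$ to be as large as needed. In particular,
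$$
\sigma^2\le d/400,\qquad \sigma^2p/d\le\varepsilon/10,\qquad d\le n\le e^r,\qquad p^2\,0.99^p\le n^{-10}. \tag{12}
$$
Map $\mathbb R^d$ into the unit sphere of $\mathbb R^{d+1}$ by
$$
u(x)=\frac{(x,\sqrt d)}{\sqrt{\|x\|^2+d}}.
$$
Let $\rho(x,y)=|u(x)^\top u(y)|$ and $k_y(x)=\rho(x,y)^p$. We call $x$ and $y$ *separated* if $\rho(x,y)<0.95$. In that case $k_y(x)\le n^{-10}$.

Let $G\in(\mathbb R^{d+1})^{\otimes p}$ have independent standard Gaussian entries, and define
$$
H(x)=\sigma\langle G,u(x)^{\otimes p}\rangle,\qquad V=-\ln\gamma+H+\sigma^2/2. \tag{13}
$$
The field $H$ is a spherical $p$-spin Hamiltonian [8], with covariance $\sigma^2k_y(x)$. Norms of tensors are Euclidean. The following lemma is proved in Appendix A.

**Lemma 1.**

(a) *For every $y$ we have $\|k_y\|_*\le5p/d$. If $z_1,\dots,z_n$ are pairwise separated, then $\|\sum_lk_{z_l}\|_*\le6p/d$.*

(b) *With probability at least $0.7$, the tensor $G$ is* good, *meaning that*
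$$
\|H\|_*\le\frac{\varepsilon}{2000},\qquad \frac34\le Z_V\le\frac54,
$$
$$
\mu\big(H>-\sigma^2/2\big)\le14e^{-\sigma^2/8},\qquad \sup_y\mu\big(\rho(\cdot,y)>0.9\big)\le4e^{-d/250}.
$$

By (12), a good tensor gives $V\in\mathcal V_\varepsilon^\circ$.

### 3.3 Proof of Proposition 2

The proof uses only two properties of the nonnegative functions $\alpha_i^V$. One is unit cost. The other is the consequence of Theorem 1(b) that, for $V,\widetilde V\in\mathcal V_\varepsilon$,
$$
Z_V^N\,\alpha_i^V(\mathbf x)=Z_{\widetilde V}^N\,\alpha_i^{\widetilde V}(\mathbf x)\quad\text{if }V(x_j)=\widetilde V(x_j)\text{ for all }j\ne i. \tag{14}
$$
We work with $n$ copies of the ensemble, which makes the failure probability small enough for a union bound over the family.

*Step 1: a perturbation that the other particles cannot see.* Fix a dynamic, indices $i_1,\dots,i_n$, and configurations $\mathbf x^1,\dots,\mathbf x^n\in\Omega$ whose $nN$ points are pairwise separated. Mark the points $z_l=x^l_{i_l}$, and let $Y$ be the set of the remaining points, so that $\#Y\le n^2$.

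Let $T$ be the projection of $\sum_lu(z_l)^{\otimes p}$ onto the orthogonal complement of $\{u(y)^{\otimes p}:y\in Y\}$. The function
$$
\psi(x)=\langle T,u(x)^{\otimes p}\rangle=\sum_lk_{z_l}(x)-\sum_{y\in Y}c_yk_y(x)
$$
vanishes on $Y$. The coefficients $c_y$ solve a linear system with unit diagonal, off-diagonal entries at most $n^{-10}$, and right-hand sides at most $n^{-9}$. Diagonal dominance gives $\max|c_y|\le2n^{-9}$. Together with Lemma 1(a), this yields
$$
\sum_y|c_y|\le2n^{-7},\qquad \|T\|^2\le n+n^{-8},\qquad \|\psi\|_*\le7p/d. \tag{15}
$$

Let $G$ be good and put $\widetilde G=G+\sigma T/4$. The corresponding potential is $\widetilde V=V+\sigma^2\psi/4$, which belongs to $\mathcal V_\varepsilon$ by (12) and (15).

We have $\psi\ge-2n^{-7}$ everywhere. We also have $\psi\le3n^{-7}$ outside $\bigcup_l\{\rho(\cdot,z_l)>0.9\}$, a set of $\mu$-measure at most $4ne^{-d/250}\le0.1$. Since $\sigma^2\le n$, it follows that
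$$
0.9\,e^{-n^{-6}}\le Z_{\widetilde V}/Z_V\le e^{n^{-6}}.
$$
Hence $\widetilde V\in\mathcal V_\varepsilon^\circ$. Applying (14) to each copy gives
$$
\prod_l\alpha_{i_l}^V(\mathbf x^l)\le2\prod_l\alpha_{i_l}^{\widetilde V}(\mathbf x^l). \tag{16}
$$

*Step 2: the perturbed potential is much more likely.* Let $\mathcal A$ be the event that $G$ is good and $H(z_l)<-\sigma^2/4$ for all $l$. Let $\varphi$ be the density of $G$. On $\mathcal A$, the bounds (15) and $|H|\le d$ give
$$
\ln\frac{\varphi(G)}{\varphi(\widetilde G)}=\frac14\Big(\sum_lH(z_l)-\sum_yc_yH(y)\Big)+\frac{\sigma^2}{32}\|T\|^2\le-\frac{n\sigma^2}{32}+1.
$$
The tensor $T$ does not depend on $G$, so $G\mapsto\widetilde G$ is a translation. Changing variables and using (16), we obtain
$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_l\alpha_{i_l}^V(\mathbf x^l)\Big]\le6e^{-32rn}\,\mathbb E\Big[\mathbf 1_{V\in\mathcal V_\varepsilon^\circ}\prod_l\alpha_{i_l}^V(\mathbf x^l)\Big]. \tag{17}
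$$

*Step 3: choice of the target.* Define
$$
S(G)=\sum_{i_1,\dots,i_n}\int\prod_{l=1}^n\mathbf 1_{H(x^l_{i_l})<-\sigma^2/4}\;\alpha_{i_l}^V(\mathbf x^l)\;\mathrm d\mathbf x^1\cdots\mathrm d\mathbf x^n,
$$
where the integral runs over tuples whose $nN$ points are pairwise separated. Summing and integrating (17), and using unit cost, gives
$$
\mathbb E[\mathbf 1_{G\text{ good}}\,S(G)]\le6e^{-32rn}.
$$
By Markov's inequality, the probability that $G$ is good and $S(G)\ge e^{-16rn}$ for some dynamic of the family is at most $6\cdot2^ne^{-16rn}<0.7$. We can therefore fix a good $G$ such that $S(G)<e^{-16rn}$ for every dynamic.

*Step 4: choice of the sets.* For a finite set $P\subset\mathbb R^d$, let $\mathcal R_P$ be the open set of configurations whose points are separated from each other and from $P$, and all satisfy $H<-\sigma^2/4$.

For each dynamic there is a set $P$ with $\#P\le n^2$ and $\sum_i\int_{\mathcal R_P}\alpha_i^V\le e^{-16r}$. Otherwise we could integrate successively over $\mathbf x^n,\dots,\mathbf x^1$, each time taking for $P$ the points of the copies of lower index, and obtain $S(G)\ge e^{-16rn}$.

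Let $\mathcal R=\mathcal R_P$. Define $\mathcal C$ in the same way, with the stronger conditions $\rho\le0.9$ and $H\le-\sigma^2/2$. The map $u$ is $d^{-1/2}$-Lipschitz and $H$ is $\sqrt d$-Lipschitz, so $\mathcal R$ contains every configuration within distance $1/d$ of $\mathcal C$. Finally, Lemma 1(b) and (12) give
$$
1-\mu^{\otimes N}(\mathcal C)\le8n^3e^{-d/250}+14ne^{-128r}\le e^{-2r}.\qquad∎
$$

**Remark 1 (Momenta and other auxiliary variables).** Theorem 2 remains true if the state includes a variable $z$ with its own $C^2$ coefficients and independent noise. We require that $V$ is not evaluated at $z$, and that the invariant density is $\mu^{\otimes N}(\mathbf x)\kappa(z|\mathbf x)$ for a smooth conditional density $\kappa>0$ that does not depend on the target. The new terms in (5) contain no derivative of $V$, so Theorem 1(b) holds for each $z$. The rest of the proof applies after averaging $\alpha_i^V$ against $\kappa$.

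**Remark 2 (Metrics that couple the particles).** Suppose that the noise has a full $dN\times dN$ covariance $2W(\mathbf x,v)$. Keep the other assumptions of Theorem 2, but normalize only $\mathbb E[\mathrm{tr}\,W]\le1$ on $\mathcal V_\varepsilon^\circ$. The mixed terms of the Fokker–Planck equation contain no Hessian of $V$, so Theorem 1(b) holds for the diagonal blocks. Proposition 2 then applies to $\alpha_i^V=\mathrm{tr}(W_{ii})\,\mu^{\otimes N}$.

Let $s$ be the first coordinate of $x_1$, centered at its median, and consider
$$
f(\mathbf x)=\min\{1,\ d\cdot\mathrm{dist}(\mathbf x,\mathcal R^c)\}\tanh s.
$$
Its Dirichlet energy is at most $(d+1)^2e^{-16r}$. Its variance is bounded below by a universal constant, because $f=\tanh s$ on $\mathcal C$ and the Hessian bound forces the density of $s$ to be at most $1/2$. Hence $C(\mu^{\otimes N},W)\ge e^r$. This covers all reversible dynamics with correlated noises.

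**Remark 3 (Access to a forward map).** Kalman-type samplers use the values of a forward map. Each $V\in\mathcal V_\varepsilon$ defines the posterior for the prior $\gamma$, the scalar forward map $\sqrt{2(V+\ln\gamma+d)}$, unit noise and datum $0$. This map is a smooth function of $(x,V(x))$, and our proofs use the coefficients only on $\mathcal O$. Theorem 2 therefore also applies to dynamics that use these forward-map values.

## 4 Tethered Dynamics

### 4.1 Construction and Poincaré Constant

In Section 3, every point at which the density is evaluated is an independent sample, so these points are far apart. We now keep a second evaluation point close to the sample.

Let $\nu>0$ be a smooth integrable function, not necessarily normalized, and consider
$$
\begin{aligned}
\mathrm dX_t&=-\frac{\nu(Y_t)}{\mu(X_t)}\frac{X_t-Y_t}{\eta}\,\mathrm dt+\sqrt{2\frac{\nu(Y_t)}{\mu(X_t)}}\,\mathrm dB_t,\\
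\mathrm dY_t&=-\frac{\nu(X_t)}{\mu(X_t)}\frac{Y_t-X_t}{\eta}\,\mathrm dt+\sqrt{2\frac{\nu(X_t)}{\mu(X_t)}}\,\mathrm dB'_t.
\end{aligned}\tag{18}
$$
The reference $\nu$ is never differentiated, so it may be built from the values of the target. The choice $\nu=\mu$ gives (4), which needs no normalizing constant.

Let $\gamma_\eta$ be the density of $\mathcal N(0,\eta I_d)$. Integration by parts shows that the generator of (18) is symmetric with respect to $\pi(x,y)=\mu(x)\gamma_\eta(y-x)$, the joint law used by the proximal sampler [16]. Its Dirichlet form is $\mathcal E=\mathcal E_x+\mathcal E_y$, where
$$
\mathcal E_x(F)=\iint\|\nabla_xF\|^2\,\nu(y)\gamma_\eta(y-x)\,\mathrm dx\,\mathrm dy,\qquad
\mathcal E_y(F)=\iint\|\nabla_yF\|^2\,\nu(x)\gamma_\eta(y-x)\,\mathrm dx\,\mathrm dy.
$$
Both weights are integrable, so smooth cutoffs of growing radius converge to $1$ in $L^2(\pi)$ with vanishing energy. The process therefore does not explode from $\pi$-almost every starting point, and it is reversible with invariant law $\pi$.

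We define its cost as in (8), with $\pi$ in place of $\mu^{\otimes N}$. We write $C(\nu)$ for the Poincaré constant of $\nu/\int\nu$ with $W=I_d$.

**Theorem 3.** *Assume that $\|\mathrm{Hess}\ln\nu\|\le L$ everywhere, and let $\eta=1/(2Ld)$. Then the cost of (18) is at most $2d(1+\sqrt{2L})\int\nu$. Moreover, for all $F\in C_c^\infty(\mathbb R^{2d})$,*
$$
\mathrm{Var}_\pi(F)\le9\Big(\sup\frac\mu\nu\Big)C(\nu)\,\mathcal E(F). \tag{19}
$$
*In particular, if $\|\mathrm{Hess}\,V\|\le L$, the Poincaré constant of (4) is at most $9\,C(\mu,I_d)$.*

*Proof.* Each particle contributes at most $(d+\sqrt{d/\eta})\int\nu$ to the cost, which gives the first claim.

As in [3, Proposition 1], we have
$$
\mathrm{Var}_\pi(F)\le\Big(\sup\frac\mu\nu\Big)\min_{a\in\mathbb R}\iint(F-a)^2\,\nu(x)\gamma_\eta(y-x)\,\mathrm dx\,\mathrm dy.
$$
The last integral and $\mathcal E$ are both proportional to the mass of $\nu$. It therefore suffices to prove (19) when $\nu=\mu$.

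Write $y=x+\sqrt\eta\,z$, and let $\mathbb E_z$ denote the expectation over $z\sim\gamma$ at fixed $x$. We average $F$ with a weight that favors the positions $y$ at which the first particle is mobile:
$$
s=\sqrt\eta\,\nabla V(x)^\top z,\qquad w=\frac{2}{1+e^s},\qquad f(x)=\mathbb E_z[wF(x,y)].
$$
This is the weight of the Barker proposal [17]. By symmetry $\mathbb E_z[w]=1$. Moreover $\mathbb E_z[w^2]\le2$, $w^2e^s\le1$ and $|\partial_sw|\le1/2$.

The Gaussian Poincaré inequality gives $\mathrm{Var}_z(F)\le\eta\,\mathbb E_z\|\nabla_yF\|^2$. Consequently
$$
\mathbb E_z(F-f)^2=\mathrm{Var}_z(F)+\mathrm{Cov}_z(F,w)^2\le2\eta\,\mathbb E_z\|\nabla_yF\|^2. \tag{20}
$$
Next, since $\mathbb E_z[\nabla_xw]=0$,
$$
\nabla f=\mathbb E_z[w\nabla_xF]+\mathbb E_z[w\nabla_yF]+\mathbb E_z\big[(F-\mathbb E_zF)\nabla_xw\big]. \tag{21}
$$
Taylor's formula gives $V(y)-V(x)\le s+L\eta\|z\|^2/2$, so
$$
\mathbb E_z\big[w^2e^{V(y)-V(x)}\big]\le(1-L\eta)^{-d/2}\le\sqrt2.
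$$
For any unit vector $\xi$, we also have $\mathbb E_z(\xi^\top\nabla_xw)^2\le\eta L^2/4$. By the Cauchy–Schwarz inequality, the squared norms of the three terms of (21) are then at most
$$
\sqrt2\,\mathbb E_z\Big[\frac{\mu(y)}{\mu(x)}\|\nabla_xF\|^2\Big],\qquad 2\,\mathbb E_z\|\nabla_yF\|^2,\qquad \frac{\eta^2L^2}{4}\,\mathbb E_z\|\nabla_yF\|^2.
$$
Integrating against $\mu$ and using $\eta L\le1/2$, we obtain
$$
\|\nabla f\|_{L^2(\mu)}\le2^{1/4}\sqrt{\mathcal E_x}+\big(\sqrt2+\tfrac14\big)\sqrt{\mathcal E_y}.
$$
By the Cramér–Rao inequality, each coordinate has variance at least $1/L$ under $\mu$. Hence $2\eta\le1/L\le C(\mu)$. Combining (20) with the Poincaré inequality for $f$ gives
$$
\sqrt{\mathrm{Var}_\pi(F)}\le\|F-f\|_{L^2(\pi)}+\sqrt{\mathrm{Var}_\mu(f)}\le\sqrt{C(\mu)}\Big(2^{1/4}\sqrt{\mathcal E_x}+\big(\sqrt2+\tfrac54\big)\sqrt{\mathcal E_y}\Big).
$$
The result follows from the Cauchy–Schwarz inequality and $\sqrt2+(\sqrt2+5/4)^2<9$. ∎

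On $\mathcal V_\varepsilon$ we may take $L=3/2$. The pair (4) then has cost at most $6d$ and Poincaré constant at most $18$. At unit cost it relaxes in time $\mathcal O(d)$, on the same targets that freeze the exact ensembles of Theorem 2.

### 4.2 Gaussian Mixtures

We now choose $\nu$ so as to remove energy barriers. Consider
$$
\mu=\frac1K\sum_{k=1}^K\mathcal N(m_k,I_d),\qquad \|m_k-m\|\le h,\quad h\ge1, \tag{22}
$$
for some $m\in\mathbb R^d$. For the dynamic (2), the bound on the Poincaré constant given in [3] is $e^{K/2}(1+h^2)^{d/2}$. We use the reference
$$
\nu(x)=\frac1h\int_1^{1+h}(2\pi s^2)^{-d/2}\big((2\pi)^{d/2}\mu(x)\big)^{1/s^2}\,\mathrm ds. \tag{23}
$$
It requires only $d$, $h$ and the normalized value $\mu(x)$. Integrating over temperatures is an idea from molecular simulation [12], and tempering with gradients is known to take polynomial time on such mixtures [15]. Theorem 3 carries this over to an exact diffusion without gradients.

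**Corollary 1.** *For the target (22), the reference (23) and $\eta=1/(2d(h^2+2d))$, the dynamic (18) has cost $\mathcal O(Kd(h+\sqrt d))$ and Poincaré constant $\mathcal O(Kd^2h^3)$. The implied constants are universal.*

The proof is given in Appendix B.

## 5 Discussions and Conclusions

Among smooth ensemble diffusions with independent noises, the time change used by GRiLS is the only way to be both exact and gradient-free. Its difficulty in high dimension is shared by the whole class, whatever the metric, the reference density or the drift. Evaluating the density at one nearby point that is not a sample restores the rate of the gradient-based dynamic, up to a universal factor, for potentials with bounded Hessian.

The lower bound has a definite scope. It concerns exact invariance and the worst-case mean cost (8), so it does not exclude useful biased dynamics. It does not apply to Metropolis chains: random walk Metropolis has a spectral gap of order $1/d$ on $\mathcal V_\varepsilon$ [1]. With correlated noises, we have treated only the reversible case. We also do not claim that the exponent $1/3$ is optimal.

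We have not analyzed a discretization of (18). Each of its equations is a time-changed Ornstein–Uhlenbeck process when the other particle is held fixed, so the integrator of [3] can be applied to each in turn. With infinitely long steps and a Metropolis correction, (4) reduces to random walk Metropolis, just as GRiLS reduces to an independence sampler. The bias of the unadjusted scheme is a natural next question.

## Appendix A. Proof of Lemma 1

Fix a unit vector $w\in\mathbb R^d$, identified with $(w,0)\in\mathbb R^{d+1}$, and let primes denote derivatives in the direction $w$. With $R=\sqrt{\|x\|^2+d}$,
$$
u'=\frac{w-(u^\top w)u}{R},\qquad u''=-\frac{(w^\top u')u+2(u^\top w)u'}{R}.
$$
Thus $u'\perp u$, $\|u'\|\le d^{-1/2}$ and $\|u''\|\le3/d$.

Let $\mathcal T$ be the set of all tensors $u^{\otimes p}/d$, $(u^{\otimes p})'/\sqrt d$ and $(u^{\otimes p})''$, as $x$ and $w$ vary. The first two have norm at most $p/d$. The third consists of $p$ terms containing $u''$, plus twice a sum of $\binom p2$ mutually orthogonal terms containing $u'$ in two positions. Its norm is at most $(3+\sqrt2)p/d$. Every element of $\mathcal T$ therefore has norm at most $5p/d$.

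*Proof of (a).* Since $p$ is even, $k_y=\langle u(y)^{\otimes p},u^{\otimes p}\rangle$. Hence $\|k_y\|_*\le5p/d$.

At a point $x$ with $\rho(x,y)\le0.99$, direct differentiation bounds the three quantities in the definition of $\|k_y\|_*$ by $5p^20.99^p/d\le5n^{-10}/d$. At most one $z_l$ satisfies $\rho(x,z_l)>0.99$, because two such points would have overlap at least $2(0.99)^2-1>0.95$. Summing over $l$ gives the second bound.

*Proof of (b).* Each tensor of $\mathcal T$ is $1/d$ times a sum of at most $4p^2$ tensor products of the vectors $u$, $\sqrt d\,u'$ and $du''/3$, which lie in the unit ball. It is therefore an $\mathcal O(p^3/d)$-Lipschitz function of these three vectors. For $0<t\le5$, the set $\mathcal T$ is thus covered by $M(t)\le(Cp^2/t)^{3(d+1)}$ balls of radius $tp/d$, with $C$ universal. Dudley's entropy inequality [20] gives
$$
\mathbb E\|H\|_*=\sigma\,\mathbb E\sup_{\tau\in\mathcal T}|\langle G,\tau\rangle|\le C'\frac{\sigma p}{d}\int_0^5\sqrt{\ln(2M(t))}\,\mathrm dt\le C''\sigma p\sqrt{\frac{\ln p}{d}}.
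$$
For small $c$ this is at most $\varepsilon/20000$. The first condition then fails with probability at most $0.1$.

Let $X\sim\gamma$ and $\|a\|\le1$. Gaussian tail bounds give $\|X\|^2\ge d/2$ and $|a^\top X|\le\sqrt d/10$, except with probability $3e^{-d/200}$. Take for $a$ the first $d$ coordinates of $u(y)$. Since $1.1/\sqrt{1.5}<0.9$, we obtain
$$
\gamma\big(\rho(\cdot,y)>0.9\big)\le3e^{-d/200}\quad\text{for every }y. \tag{24}
$$
By (13), $\mathbb E[Z_V]=1$. By (12) and (24),
$$
\mathbb E[Z_V^2]=\iint e^{\sigma^2k_y(x)}\gamma(x)\gamma(y)\,\mathrm dx\,\mathrm dy\le e^{n^{-9}}+3e^{-d/400}\le1.001.
$$
By Chebyshev's inequality, the second condition fails with probability at most $0.1$.

Tilting $\mathcal N(0,\sigma^2)$ by $e^{-t-\sigma^2/2}$ gives $\mathcal N(-\sigma^2,\sigma^2)$, so
$$
\mathbb E\int_{\{H>-\sigma^2/2\}}e^{-V}\le e^{-\sigma^2/8}.
$$
This integral is at most $10e^{-\sigma^2/8}$ except with probability $0.1$. Together with $Z_V\ge3/4$, this gives the third condition. Finally, the first two conditions imply $\mu\le\frac43e^{d/4000}\gamma$, and (24) gives the fourth. ∎

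## Appendix B. Proof of Corollary 1

Let $\nu_k$ be the law of $m_k+S\xi$, where $S$ is uniform on $[1,1+h]$ and $\xi\sim\gamma$ is independent of $S$. Put $\bar\nu=\frac1K\sum_k\nu_k$. For $0<\beta\le1$ and $t_k\ge0$, we have
$$
\frac1K\sum_kt_k^\beta\le\Big(\frac1K\sum_kt_k\Big)^\beta\le\sum_kt_k^\beta.
$$
It follows that $\bar\nu\le\nu\le K\bar\nu$, and in particular $\int\nu\le K$.

*Covering.* For $s\in[1,1+1/d]$, the density of $\mathcal N(m_k,s^2I_d)$ is at least $e^{-1}$ times that of $\mathcal N(m_k,I_d)$. Hence $\sup\mu/\nu\le e\,d\,h$.

*Poincaré constant.* Let $g(s)=\mathbb E f(m_k+s\xi)$, so that $g'(s)^2\le d\,\mathbb E\|\nabla f(m_k+s\xi)\|^2$. Condition on $S$, and apply the Poincaré inequalities for the Gaussian and for the interval. This gives
$$
C(\nu_k)\le(1+h)^2+dh^2/\pi^2\le5dh^2.
$$
With probability at least $1/2$ we have $S\ge h/2$, and then any two centers are at most four standard deviations apart. Consequently $\int\min\{\nu_j,\nu_k\}\ge\mathbb P(\xi_1\ge2)\ge1/50$. Integrating against $\min\{\nu_j,\nu_k\}$ gives
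$$
(\mathbb E_{\nu_j}f-\mathbb E_{\nu_k}f)^2\le100\big(\mathrm{Var}_{\nu_j}f+\mathrm{Var}_{\nu_k}f\big).
$$
The law of total variance yields $C(\bar\nu)\le505\,dh^2$. The comparison $\bar\nu\le\nu\le K\bar\nu$ then gives $C(\nu)\le505\,Kdh^2$.

*Smoothness.* Let $U=-\ln((2\pi)^{d/2}\mu)\ge0$. Its Hessian is $I_d$ minus the covariance of a law supported on the centers. Thus $\mathrm{Hess}\,U\preceq I_d$ and $\|\mathrm{Hess}\,U\|\le h^2$. The inequality $0\le U(x-\nabla U(x))\le U(x)-\|\nabla U(x)\|^2/2$ gives $\|\nabla U\|^2\le2U$.

With $\beta_0=(1+h)^{-2}$, the substitution $\beta=s^{-2}$ shows that
$$
\nu\propto\int_{\beta_0}^1\beta^{(d-3)/2}e^{-\beta U}\,\mathrm d\beta.
$$
Treat the integrand as an unnormalized law for $\beta$. Then
$$
-\mathrm{Hess}\ln\nu=\mathbb E[\beta]\,\mathrm{Hess}\,U-\mathrm{Var}(\beta)\,\nabla U\nabla U^\top.
$$
The derivative of $(\beta-\beta_0)\beta^{(d-3)/2}e^{-\beta U}$ has a nonnegative integral over $[\beta_0,1]$. Hence
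$$
U\,\mathbb E[\beta-\beta_0]\le1+\max\{0,(d-3)/2\}\le d.
$$
Since $\mathrm{Var}(\beta)\le\mathbb E[\beta-\beta_0]$, we conclude that $\|\mathrm{Hess}\ln\nu\|\le h^2+2d$. Theorem 3 with $L=h^2+2d$ now gives both bounds. ∎

## References

[1] C. Andrieu, A. Lee, S. Power and A. Q. Wang, *Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles*, Ann. Appl. Probab. 34 (2024).

[2] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] R. Baptista and O. Zahm, *Gradient-free Riemannian Langevin Sampler*, arXiv:2607.07519 (2026).

[4] A. Bertazzi and G. Vasdekis, *Sampling with time-changed Markov processes*, preprint (2025).

[5] J. A. Carrillo, F. Hoffmann, A. M. Stuart and U. Vaes, *Consensus-based sampling*, Stud. Appl. Math. 148 (2022).

[6] S. Chatterjee and P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab. 28 (2018).

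[7] A. Chevallier, *Establishing an $\Omega(\sqrt d)$ complexity lower bound for PDMP samplers and how to break it*, arXiv:2606.19909 (2026).

[8] A. Crisanti and H.-J. Sommers, *The spherical p-spin interaction spin glass model: the statics*, Z. Phys. B 87 (1992).

[9] T. Cui, X. Tong and O. Zahm, *Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics*, arXiv:2404.02554 (2024).

[10] A. Della Noce and U. Vaes, *Analysis of a zeroth-order multiscale sampler: strong convergence, convergence of ergodic averages and weak convergence*, arXiv:2610.17037 (2026).

[11] B. Engquist, K. Ren and Y. Yang, *Sampling with adaptive variance for multimodal distributions*, preprint (2024).

[12] Y. Q. Gao, *An integrate-over-temperature approach for enhanced sampling*, J. Chem. Phys. 128 (2008).

[13] A. Garbuno-Inigo, F. Hoffmann, W. Li and A. M. Stuart, *Interacting Langevin diffusions: gradient structure and ensemble Kalman sampler*, SIAM J. Appl. Dyn. Syst. 19 (2020).

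[14] A. Garbuno-Inigo, N. Nüsken and S. Reich, *Affine invariant interacting Langevin dynamics for Bayesian inference*, SIAM J. Appl. Dyn. Syst. 19 (2020).

[15] R. Ge, H. Lee and A. Risteski, *Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo*, NeurIPS (2018).

[16] Y. T. Lee, R. Shen and K. Tian, *Structured logconcave sampling with a restricted Gaussian oracle*, COLT (2021).

[17] S. Livingstone and G. Zanella, *The Barker proposal: combining robustness and efficiency in gradient-based MCMC*, J. R. Stat. Soc. B 84 (2022).

[18] Y.-A. Ma, T. Chen and E. Fox, *A complete recipe for stochastic gradient MCMC*, NeurIPS (2015).

[19] G. A. Pavliotis, A. M. Stuart and U. Vaes, *Derivative-free Bayesian inversion using multiscale dynamics*, SIAM J. Appl. Dyn. Syst. 21 (2022).

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Chapter 8.
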